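\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}
\newcommand{\Hi}{\mathcal{X}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Local convergence of frugal splitting algorithms without regularity: an impossibility theorem and an exact criterion}
\author{Claude}
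\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local convergence theorems for the Douglas--Rachford algorithm and its lifted versions on nonconvex feasibility problems usually assume that the sets have a strongly regular intersection. We show that no frugal resolvent splitting, whatever its lifting and parameters, can do without an assumption on the intersection. For a subspace and the graph of an explicit polynomial map in $\Rr^5$, all orbits starting near a solution, within an open cone, are driven away from the solution set and never converge. We then decide exactly which frugal algorithms of Fej\'er type converge locally on all closed semi-algebraic sets: those for which one of the coefficient matrices does not have the eigenvalue~$1$. In particular, the parallel generalized Douglas--Rachford algorithm with reduced lifting does so if and only if it uses at most one reflection. The splittings of Ryu and of Malitsky and Tam fail, but succeed after an arbitrarily small damping.

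\paragraph{\small MSC\,2020:} 47J25 $\cdot$ 49M27 $\cdot$ 65K10 $\cdot$ 90C26 $\cdot$ 14P10
\end{abstract}

\section{Introduction}

Given closed subsets $C_1,\ldots,C_r$ of a Euclidean space $\Hi$, with $r\geq2$, consider the \emph{feasibility problem}
\begin{equation}\label{eq:FP}
\text{Find}\quad x^*\in C:=C_1\cap\cdots\cap C_r.
\end{equation}
An algorithm for \eqref{eq:FP} is \emph{frugal} if each iteration evaluates each projector once, and it has \emph{$d$-fold lifting} if it iterates in $\Hi^d$. Some of these algorithms, such as cyclic or averaged projections, are specific to feasibility problems. Others are \emph{resolvent splittings}, which solve general monotone inclusions and are applied to \eqref{eq:FP} by using projectors in place of resolvents. The second group contains the Douglas--Rachford algorithm (DR) \cite{LM79}, its parallel versions in Pierra's product space \cite{Pierra} and in Campoy's space of reduced dimension \cite{C22}, and the methods of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}.

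For nonconvex sets, the two groups are analyzed under different hypotheses \cite{DP18,HL13,LLM09,Phan}. The difference is visible in \cite[Theorem~4.1]{C23}, which gives local linear convergence of a parallel generalized DR algorithm with relaxation parameters $\lambda,\mu\in{]0,2]}$ on super-regular sets. Linear regularity of the intersection is enough when $\min\{\lambda,\mu\}<2$, whereas the resolvent splitting $\lambda=\mu=2$ requires strong regularity. Such conditions can rarely be verified before a solution is known. What one can usually verify is that the sets are semi-algebraic, so it is natural to ask which algorithms converge locally under this assumption alone.

There are partial answers for the first group, based on the Kurdyka--\L ojasiewicz inequality. They cover proximal variants of alternating and averaged projections \cite{ABRS}, cluster points of alternating projections \cite{DIL}, and the whole alternating sequence under H\"older regularity \cite{NR}. The same inequality applies to a damped DR algorithm when one set is convex \cite{LP}. All these arguments need a descent function. As for DR itself, it is locally convergent on finite unions of convex sets with no condition on the intersection \cite{BN}. The examples that we know of in which it fails to converge near the intersection involve sets that are not semi-algebraic \cite{BN,Noll}.

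In this work we show that the difference between the two groups is real. Our first main result (Theorem~\ref{th:fail}) is an impossibility theorem in the spirit of \cite{MT,Ryu}: \emph{no frugal resolvent splitting is locally convergent on all smooth algebraic manifolds}. In contrast with those works, no amount of lifting removes the obstruction. The failure takes place on an open cone of starting points with vertex at a solution. Our second main result (Theorem~\ref{th:criterion}) is an exact criterion for the frugal algorithms whose convergence on convex sets follows from a Fej\'er-type inequality. Such an algorithm converges locally on all closed semi-algebraic sets if and only if zero is its only fixed point on the trivial problem $C_1=\cdots=C_r=\{0\}$. The proof of sufficiency uses no descent function. It combines resolution of singularities, Lipschitz stratifications and a finiteness principle for Lipschitz selections. Lipschitz stratifications were used before in optimization to study subgradient sequences \cite{CS,LS}.

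The paper is organized as follows. Section~\ref{sec:prelim} describes the algorithms and the results that we quote. Section~\ref{sec:fail} contains the impossibility theorem, and Section~\ref{sec:conv} the convergence theorem. In Section~\ref{sec:applic} we deduce the criterion and apply it to known algorithms. Section~\ref{sec:conc} gives some conclusions.

\section{Preliminaries}\label{sec:prelim}

We write $d_S$, $P_S$ and $N_S$ for the distance function, the possibly set-valued projector and the limiting normal cone of a closed set $S$, with $d_\emptyset=+\infty$. Closed balls are denoted by $\Ball(x;\rho)$. The family $\{C_1,\ldots,C_r\}$ is \emph{strongly regular} at $\bar x\in C$ if $\sum_iv_i=0$ with $v_i\in N_{C_i}(\bar x)$ forces all $v_i=0$. The vector of ones is $\one$ and the $j$-th unit vector is $\one_j$. Real matrices and quadratic forms act on tuples of points of $\Hi$ coordinatewise. For $e\in\Rr^d$ and $x\in\Hi$ we set $ex:=(e_1x,\ldots,e_dx)\in\Hi^d$.

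\subsection{Frugal schemes}

We use the matrix description of frugal algorithms from \cite{MT}.

\begin{definition}
A \emph{frugal scheme} with $d$-fold lifting consists of matrices $T\in\Rr^{d\times d}$, $U\in\Rr^{d\times r}$, $B\in\Rr^{r\times d}$ and a strictly lower triangular $L\in\Rr^{r\times r}$. An \emph{orbit} is any sequence $\{\bs z_k\}$ in $\Hi^d$ such that
\begin{equation}\label{eq:scheme}
\bs y_k=B\bs z_k+L\bs x_k,\qquad x_{k,i}\in P_{C_i}(y_{k,i})\quad(i=1,\ldots,r),\qquad \bs z_{k+1}=T\bs z_k+U\bs x_k.
\end{equation}
We call $x_{k,i}$ the \emph{shadows} and $v_{k,i}:=y_{k,i}-x_{k,i}\in N_{C_i}(x_{k,i})$ the \emph{residuals}.
\end{definition}

For an arbitrary pair $(z,x)$ we write, accordingly,
$$y:=Bz+Lx,\qquad v:=y-x,\qquad z^+:=Tz+Ux.$$

\begin{definition}
A frugal scheme is a \emph{resolvent splitting} if there are $\omega_1,\ldots,\omega_r>0$ with the following property. Let $A_1,\ldots,A_r$ be maximally monotone operators whose sum has a zero, and replace $P_{C_i}$ by $(\operatorname{Id}+\omega_iA_i)^{-1}$ in \eqref{eq:scheme}. Then every orbit converges, and its $r$ shadow sequences converge to one and the same zero of $\sum_iA_i$.
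\end{definition}

These are the unconditionally convergent splittings studied in \cite{MT,Ryu}. We shall only need the defining property for $\Hi=\Rr$.

\begin{definition}
A frugal scheme is \emph{of Fej\'er type} if there exist $e\in\Rr^d$, an inner product $\langle\cdot,\cdot\rangle_H$ on $\Rr^d$ and numbers $\gamma_1,\ldots,\gamma_r,\sigma>0$ such that:
\begin{enumerate}[label=(F\arabic*)]
\item $Be+L\one=\one$ and $Te+U\one=e$;
\item for all $(z,x)\in\Rr^d\times\Rr^r$,
$$Q(z,x):=\|z\|_H^2-\|z^+\|_H^2-2\sum_{i=1}^r\gamma_ix_iv_i\geq\sigma\Big(\|z^+-z\|_H^2+\sum_{i=1}^r(x_i-x_1)^2\Big);$$
\item $\ker(I-T)\cap\ker B=\{0\}$.
\end{enumerate}
Such a scheme is \emph{locally convergent} at $\bar x\in C$ if every orbit starting close enough to $e\bar x$ converges, and its shadows converge to a point of $C$.
\end{definition}

Condition (F1) says that $ex$ is a fixed point for each $x\in C$. Condition (F2) is the usual inequality by which convergence is proved for convex sets. Condition (F3) only excludes memory that is kept but never read. Examples are given in Section~\ref{sec:applic}. Since (F1) forces $e\neq0$, we may rescale the inner product, the $\gamma_i$ and $\sigma$ so that $\|e\|_H=1$.

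\subsection{Semi-algebraic sets and Lipschitz selections}

A set is \emph{semi-algebraic} if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. The following facts are used only in Section~\ref{sec:conv}. Let $n:=\dim\Hi$.

\begin{fact}\label{f:strat}
Let $\Sigma$ be a closed ball and let $C_1,\ldots,C_r$ be closed semi-algebraic sets with $C\neq\emptyset$. There exist closed semi-algebraic sets $\emptyset=\Sigma^{-1}\subsetneq\Sigma^0\subseteq\cdots\subseteq\Sigma^n=\Sigma$ and constants $K\geq1$ and $\varpi\in{]0,1]}$ with the following properties.
\begin{enumerate}
\item Each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Its components are called \emph{strata}, and each $C_i\cap\Sigma$ is a union of strata. We denote by $\Tan_p$ the tangent space at $p$ to the stratum containing $p$.
\item For $j\geq1$, $p\in\Sigma^j\setminus\Sigma^{j-1}$ and $f\in\Tan_p$, there is a map $Y:\Sigma\to\Hi$ with $Y(p)=f$, with $Y(x)\in\Tan_x$ for all $x$, and with Lipschitz constant at most $K\|f\|/d_{\Sigma^{j-1}}(p)$.
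\item Each set $\Sigma^j\cap\Ball(p;\rho)$ has at most $K$ components. Two points of the same component are joined in it by a piecewise $C^1$ arc of length at most $K\rho$.
\item $d_C(x)\leq K\max_id_{C_i}(x)^\varpi$ for all $x\in\Sigma$.
\end{enumerate}
\end{fact}
\begin{proof}
(i)--(ii): Take a Lipschitz stratification, in the sense of Mostowski \cite{Mos}, compatible with the sets and with the center of the ball; see \cite{NV,Par}. For such a stratification, a Lipschitz field tangent to the strata and defined on a set between $\Sigma^{l-1}$ and $\Sigma^l$ extends to $\Sigma^l$, its Lipschitz constant being multiplied by a fixed factor \cite{Par}. Apply this for $l=j,\ldots,n$ to the field equal to $f$ at $p$ and to zero on $\Sigma^{j-1}$. (iii): See \cite[Chapter~4]{YC}. (iv): This is the \L ojasiewicz inequality \cite[Section~2.6]{BCR}.
\end{proof}

\begin{fact}[Resolution of singularities]\label{f:res}
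Given finitely many nonzero polynomials on $\Rr^m$, there is a proper surjective analytic map $\pi$ from a real analytic manifold onto $\Rr^m$ such that, in suitable local coordinates $w$ around any point, each of the polynomials composed with $\pi$ is a monomial $w^\alpha$ times a nonvanishing analytic function.
\end{fact}
\begin{proof}
Apply Hironaka's theorem, in the form \cite[Corollary~4.9]{BM}, to their product.
\end{proof}

\begin{fact}[Finiteness principle]\label{f:FS}
Let $F$ assign an affine subspace of $\Hi$ to each point of a finite metric space. Suppose that the restriction of $F$ to any $2^n$ or fewer points has a selection with Lipschitz constant at most $\Lambda$. Then $F$ has a selection with Lipschitz constant at most $K_n\Lambda$, where $K_n$ depends only on $n$.
\end{fact}
\begin{proof}
This is due to Shvartsman; see \cite[Theorems~1.1 and~6.2]{FS}.
\end{proof}

\section{Failure of local convergence for resolvent splittings}\label{sec:fail}

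We begin with the property of a scheme that causes the failure. Fix $j\in\{1,\ldots,r\}$ and define
\begin{align*}
S_0&:=T,& a_0^\top&:=\one_j^\top B,& b_0&:=-U\one_j,\\
S_1&:=T+U(I-L)^{-1}B,& a_1^\top&:=\one_j^\top(I-L)^{-1}B,& b_1&:=U(I-L)^{-1}\one_j.
\end{align*}
Since $x=(I-L)^{-1}(Bz-v)$ and $L$ is strictly triangular,
\begin{equation}\label{eq:blocks}
\begin{aligned}
x_i=0\ \ \forall i\neq j&\quad\Longrightarrow\quad y_j=a_0^\top z,\quad z^+=S_0z-b_0x_j,\\
v_i=0\ \ \forall i\neq j&\quad\Longrightarrow\quad y_j=a_1^\top z,\quad z^+=S_1z-b_1v_j.
\end{aligned}
\end{equation}

\begin{definition}\label{d:int}
The scheme \emph{integrates at $j$} if, for $\ell=0,1$, the limit $\Pi_\ell:=\lim_kS_\ell^k$ exists and $\kappa_\ell:=a_\ell^\top\Pi_\ell b_\ell>0$, and if all the rows of $(I-L)^{-1}B\Pi_1$ are equal.
\end{definition}

Whenever $\Pi_\ell$ exists, it is a projector with $\Pi_\ell S_\ell=S_\ell\Pi_\ell=\Pi_\ell$, and $S_\ell-\Pi_\ell$ has spectral radius less than one.

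\begin{lemma}\label{l:int}
The following hold.
\begin{enumerate}
\item A resolvent splitting integrates at every $j$.
\item A scheme of Fej\'er type integrates at every $j$ such that $(Bz)_j\neq0$ for some $z\in\ker(I-T)$. Such a $j$ exists if $1$ is an eigenvalue of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $\Hi=\Rr$. Taking all $A_i=N_{\{0\}}$ shows that $\Pi_0$ exists. Taking all $A_i=0$ shows that $\Pi_1$ exists and, as the shadows have a common limit, gives the condition on the rows.

For $\ell=0$, let $A_i=N_{\{0\}}$ for $i\neq j$ and $\omega_jA_j(x)=x+1$. The only zero of the sum is $0$, so $x_{k,j}=(y_{k,j}-1)/2\to0$. For $\ell=1$, let $A_i=0$ for $i\neq j$ and $\omega_jA_j(x)=x-1$. The only zero is $1$, so $v_{k,j}=(y_{k,j}-1)/2=x_{k,j}-1\to0$. In both cases \eqref{eq:blocks} gives
$$z_{k+1}=S_\ell z_k+\tfrac12b_\ell\varepsilon_k,\qquad\varepsilon_k:=1-a_\ell^\top z_k\to0.$$
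Start from $z_0=0$ and take generating functions. For $s\in[0,1[$ we obtain
$$\varphi(s)\cdot(1-s)\sum_{k\geq0}\varepsilon_ks^k=1,\qquad\text{where }\varphi(s):=1+\tfrac s2a_\ell^\top(I-sS_\ell)^{-1}b_\ell.$$
Hence $\varphi$ has no zeros on $[0,1[$, and it is positive because $\varphi(0)=1$. The second factor tends to zero as $s\uparrow1$, so $\varphi(s)\to+\infty$. Since $\varphi(s)=\kappa_\ell/(2(1-s))+O(1)$, we get $\kappa_\ell>0$.

(ii): Taking $x=0$ or $v=0$ in (F2) gives $\|S_\ell z\|_H^2\leq\|z\|_H^2-\sigma\|S_\ell z-z\|_H^2$. Thus $S_\ell$ is linear and averaged, and its powers converge to the $H$-orthogonal projector $\Pi_\ell$ onto $\ker(I-S_\ell)$.

Let $z\in\ker(I-S_\ell)$, and complete it to a pair with $x=0$ if $\ell=0$, and with $v=0$ if $\ell=1$. Then $Q$ vanishes at this pair. For $\ell=1$, (F2) shows that all $x_i$ are equal, which is the condition on the rows. Since $Q\geq0$, the pair lies in the kernel of the bilinear form of $Q$. Testing it against the pair with zero first component and $x=\one_j$ (if $\ell=0$) or $v=\one_j$ (if $\ell=1$) yields
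$$\langle z,b_\ell\rangle_H=\gamma_ja_\ell^\top z,\qquad\forall z\in\ker(I-S_\ell).$$
The right-hand side is nonzero for some such $z$: by hypothesis if $\ell=0$, and for $z=e$ if $\ell=1$. So $\Pi_\ell b_\ell\neq0$, and the choice $z=\Pi_\ell b_\ell$ gives $\gamma_j\kappa_\ell=\|\Pi_\ell b_\ell\|_H^2>0$. The last assertion is (F3).
\end{proof}

We now describe the sets. Regard $\Cc$ as the Euclidean plane, write $t=(w,h)\in\Cc\times\Rr=\Rr^3$, and let $\Hi=\Rr^3\times\Cc=\Rr^5$. For $\delta>0$, consider the real polynomial maps
$$f_0(t):=w\big(|w|^4+\ii(|w|^2-h^2)^2\big),\qquad f_1(t):=\ii w\Big(\frac{|w|^8}{8}-\frac{|w|^6}{4}\Big),\qquad g:=\delta^2(f_0+\delta f_1),$$
and set
\begin{equation}\label{eq:sets}
C_j:=\{(t,g(t)):t\in\Rr^3\},\qquad C_i:=\Rr^3\times\{0\}\quad(i\neq j).
\end{equation}
Since $|g(t)|\geq\delta^2|w|^5$, the intersection is the line $C=\{((0,h),0):h\in\Rr\}$. In particular $0\in C$, and $\bs z=0$ is a fixed point of every frugal scheme. We can now state the first main result.

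\begin{theorem}[Impossibility of local convergence]\label{th:fail}
Consider a frugal resolvent splitting with any lifting and any index $j$ or, more generally, a frugal scheme that integrates at $j$. For every sufficiently small $\delta>0$ there is a nonempty open cone $\Omega\subseteq\Hi^d$ with the following property. Every orbit for the sets \eqref{eq:sets} with $\bs z_0\in\Omega$ sufficiently close to $0$ is bounded and satisfies
$$\liminf_{k\to\infty}\|\bs z_{k+1}-\bs z_k\|>0\qquad\text{and}\qquad\liminf_{k\to\infty}d_C(x_{k,i})\geq\tfrac14\quad(i=1,\ldots,r).$$
\end{theorem}

\begin{proof}
\emph{Step 1: a vector field.} To a polynomial map $f:\Rr^3\to\Cc$ associate the field
$$F_f(\xi):=\big(-Df(t)^*u,\ f(t)\big),\qquad\xi=(t,u)=(w,h,u)\in\Rr^3\times\Cc,$$
and abbreviate $F_0:=F_{f_0}$ and $F_1:=F_{f_1}$. For $w\neq0$ define $\rho$, $q=(q_1,q_2,q_3)\in\Rr^3$ and $\Phi$ by
$$\rho:=|w|,\qquad\frac uw=q_1+\ii(1+q_2),\qquad\frac h\rho=1+q_3,\qquad\Phi:=\|t\|^2+5|u|^2.$$
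If $f$ is homogeneous of degree $m$, Euler's identity gives $D\Phi\,F_f=-2(m-5)\langle u,f(t)\rangle$. Since $\langle u,\ii w\rangle=(1+q_2)\rho^2$, it follows that
\begin{equation}\label{eq:Phi}
D\Phi\,F_0=0,\qquad D\Phi\,F_1=(1+q_2)\rho^8(1-\rho^2).
\end{equation}

For $\zeta\in\Cc\setminus\{0\}$, the map $(w,h,u)\mapsto(\zeta w,|\zeta|h,\zeta u)$ preserves $q$ and commutes with $F_0$ up to the factor $|\zeta|^4$. It is therefore enough to compute $Dq\,F_0$ at $w=1$. Differentiating
$$\langle u,f_0(t)\rangle=|w|^4\langle u,w\rangle+(|w|^2-h^2)^2\langle u,\ii w\rangle,$$
we find that the components of $F_0$ at $w=1$ are, up to $O(\|q\|^2)$,
$$\dot w=-5q_1+8q_3-\ii(1+q_2),\qquad\dot h=-8q_3,\qquad\dot u=1.$$
At that point $\dot q_1+\ii\dot q_2=\dot u-u\dot w$ and $\dot q_3=\dot h-h\operatorname{Re}\dot w$. Therefore
\begin{equation}\label{eq:q}
Dq\,F_0=\rho^4\big(Mq+O(\|q\|^2)\big),\qquad M:=\begin{pmatrix}0&-2&0\\6&0&-8\\5&0&-16\end{pmatrix}.
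\end{equation}
The characteristic polynomial of $M$ is $s^3+16s^2+12s+112$. As $16\cdot12>112$, all its roots have negative real part by the Routh--Hurwitz criterion. Hence there are a positive definite quadratic form $V$ and $\mu>0$ with $DV(q)Mq\leq-2\mu V(q)$.

\emph{Step 2: the scheme follows this field.} Split vectors of $\Hi$ as $x=(x',x'')\in\Rr^3\times\Cc$ and consider one iteration. For $i\neq j$ we have $v_i'=0$ and $x_i''=0$. Write $x_j=(\hat t,g(\hat t))$. Since $v_j$ is normal to the graph, $v_j=(Dg(\hat t)^*\nu,-\nu)$ for some $\nu\in\Cc$. By \eqref{eq:blocks},
\begin{equation}\label{eq:split}
\begin{aligned}
(\bs z')^+&=S_1\bs z'-b_1Dg(\hat t)^*\nu,&\qquad\hat t&=a_1^\top\bs z'-Dg(\hat t)^*\nu,\\
(\bs z'')^+&=S_0\bs z''-b_0g(\hat t),&\nu&=-a_0^\top\bs z''+g(\hat t).
\end{aligned}
\end{equation}
Put $\kappa:=\sqrt{\kappa_0\kappa_1}$, $\vartheta:=\sqrt{\kappa_1/\kappa_0}$ and $\hat\xi:=(\hat t,\vartheta\nu)$. Define two linear functions of $\bs z$ by
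$$\xi:=\big(a_1^\top\Pi_1\bs z',\,-\vartheta a_0^\top\Pi_0\bs z''\big),\qquad\eta:=\big((I-\Pi_1)\bs z',\,(I-\Pi_0)\bs z''\big).$$
For a suitable norm on the variable $\eta$ and some $\theta<1$, \eqref{eq:split} gives
\begin{equation}\label{eq:slowfast}
\xi^+=\xi+\kappa F_g(\hat\xi),\quad\|\eta^+\|\leq\theta\|\eta\|+O(\|F_g(\hat\xi)\|),\quad\hat\xi-\xi=O(\|\eta\|+\|F_g(\hat\xi)\|).
\end{equation}
From now on $\rho$, $q$ and $\Phi$ are evaluated at $\xi$, implied constants depend only on the scheme, and $\delta$ is small. Suppose that
\begin{equation}\label{eq:region}
w\neq0,\qquad\|q\|\leq\tfrac1{10},\qquad\|\eta\|\leq\delta^{3/2}\rho,\qquad\Phi\leq40.
\end{equation}
Then $5\rho^2\leq\Phi\leq9\rho^2$, so $\rho<3$. Also $y_j=(a_1^\top\bs z',a_0^\top\bs z'')=O(\rho)$. As $0\in C_j$, every choice of projection satisfies $\|v_j\|\leq\|y_j\|$. Thus $\hat\xi=O(\rho)$ and $F_g(\hat\xi)=O(\delta^2\rho^5)$. The derivative of $F_g$ is $O(\delta^2\rho^4)$ between $\xi$ and $\hat\xi$, so \eqref{eq:slowfast} yields
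$$\xi^+=\xi+\kappa\delta^2\big(F_0(\xi)+\delta F_1(\xi)+O(\rho^4\|\eta\|+\delta^2\rho^9)\big).$$
Using \eqref{eq:Phi}, \eqref{eq:q} and Taylor's formula, with $Dq=O(\rho^{-1})$ and $D^2q=O(\rho^{-2})$, we arrive at
\begin{subequations}
\begin{align}
\rho^+&=\rho\,(1+O(\delta^2)),\qquad\|\eta^+\|\leq\theta\|\eta\|+O(\delta^2\rho^5),\label{eq:a}\\
V(q^+)&\leq V(q)+\kappa\delta^2\rho^4\big(-2\mu V(q)+K_0\|q\|^3+K_0\delta\big),\label{eq:b}\\
\Phi^+&=\Phi+\kappa\delta^3\rho^8\Big((1+q_2)(1-\rho^2)+O\Big(\delta+\frac{\|\eta\|}{\delta\rho^3}\Big)\Big),\label{eq:c}
\end{align}
\end{subequations}
where $K_0$ does not depend on $\delta$.

\emph{Step 3: a trapping region.} Fix $\varsigma>0$ so small that $V(q)\leq\varsigma$ implies $\|q\|\leq\frac1{10}$ and $K_0\|q\|^3\leq\mu V(q)$. Let $\mathcal R$ be the set of $\bs z$ satisfying \eqref{eq:region} and $V(q)\leq\varsigma$. We claim that $\mathcal R$ is invariant for small $\delta$.

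The conditions on $w$ and $\eta$ are preserved by \eqref{eq:a}, because $\theta<1$. If $K_0\delta\leq\mu\varsigma$, then \eqref{eq:b} gives $V(q^+)\leq(1-\tau)V(q)+\tau\varsigma\leq\varsigma$, with $\tau:=\kappa\mu\delta^2\rho^4\leq1$. If $\Phi\geq36$, then $\rho\geq2$ and the error term in \eqref{eq:c} is $O(\delta^{1/2})$, so $\Phi^+\leq\Phi$. If $\Phi<36$, then $\Phi^+\leq40$, since $|\Phi^+-\Phi|=O(\delta^2)$. This proves the claim.

Let $\Omega:=\{\bs z:w\neq0,\ V(q)<\varsigma,\ \|\eta\|<\delta^{3/2}\rho\}$. This is an open cone, and its points near $0$ lie in $\mathcal R$. It is nonempty: for $t=(1,1)$ and $u=\ii$, the point $\bs z'=\Pi_1b_1t/\kappa_1$, $\bs z''=-\Pi_0b_0u/\kappa$ has $\xi=(t,u)$, $q=0$ and $\eta=0$.

\emph{Step 4: escape from the solution.} Consider an orbit in $\mathcal R$. By \eqref{eq:a}, the ratio $\chi_k:=\|\eta_k\|/\rho_k^5$ satisfies $\chi_{k+1}\leq\frac{1+\theta}2\chi_k+O(\delta^2)$. So for all large $k$ we have $\|\eta_k\|=O(\delta^2\rho_k^5)$, and the error term in \eqref{eq:c} is $O(\delta)$. For such $k$, if $\Phi_k\leq2$ then $\rho_k^2\leq\frac25$, and hence
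$$\Phi_{k+1}\geq\Phi_k+\tfrac12\kappa\delta^3(\Phi_k/9)^4.$$
Thus $\Phi_k$ exceeds $2$ at some later time. From then on $\Phi_k\geq1$, since $\Phi$ increases below $2$ and changes by $O(\delta^2)$ in one step. Consequently $\rho_k\geq\frac13$ for all large $k$.

By the condition on the rows in Definition~\ref{d:int}, each $x'_{k,i}$ eventually differs from the $t$-component of $\xi_k$ by $O(\delta^2)$. Its $w$-component then has modulus at least $\frac14$, so $d_C(x_{k,i})\geq\frac14$. Moreover $\|\xi_{k+1}-\xi_k\|\geq\kappa|g(\hat t_k)|\geq\kappa\delta^24^{-5}$, and $\xi$ is linear in $\bs z$. Finally, by \eqref{eq:split}, both $\Pi_1(\bs z'_k-\bs z'_0)$ and $\Pi_0(\bs z''_k-\bs z''_0)$ are fixed linear functions of $\xi_k-\xi_0$. Since $\xi_k$ and $\eta_k$ are bounded, so is the orbit.
\end{proof}

\begin{remark}
The sets \eqref{eq:sets} are smooth manifolds, hence super-regular. For $r=2$ they are strongly regular at every point of $C$ except the origin, because $Dg(0,h)$ is onto for $h\neq0$.

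For the classical DR algorithm, \eqref{eq:split} is the implicit Euler method for $F_g$, which is the Arrow--Hurwicz field \cite{AHU} of the Lagrangian $\langle u,g(t)\rangle$. The DR iteration for a subspace and a graph was studied in \cite{DT} for real-valued $g$. Here $g$ has values in the plane, so the multiplier $u$ can rotate, and the term $f_1$ makes this rotation grow.
\end{remark}

\section{Local convergence on semi-algebraic sets}\label{sec:conv}

In this section the scheme is of Fej\'er type with $\|e\|_H=1$, the sets $C_1,\ldots,C_r$ are closed and semi-algebraic, and $\bar x\in C$. We assume that
\begin{equation}\label{eq:hyp}
1\text{ is not an eigenvalue of }T,\quad\text{or}\quad\{C_1,\ldots,C_r\}\text{ is strongly regular at }\bar x.
\end{equation}
For an orbit, let $m_k:=\langle e,\bs z_k\rangle_H\in\Hi$, so that $em_k$ is the $H$-orthogonal projection of $\bs z_k$ onto $e\Hi$. Set
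\begin{gather*}
\tilde v_{k,i}:=\gamma_iv_{k,i},\qquad Q_k:=Q(\bs z_k,\bs x_k),\qquad\Delta_k:=\min_{x\in C}\|\bs z_k-ex\|_H,\\
s_k:=\max\Big\{\|\bs z_k-em_k\|_H,\ \max_i\|x_{k,i}-m_k\|,\ \sum_i\|\tilde v_{k,i}\|\Big\}.
\end{gather*}
Since $Q\geq0$ and $Q(e,\one)=0$, the pair $(e,\one)$ lies in the kernel of the bilinear form of $Q$. This gives, for every $c\in\Hi$,
\begin{gather}
m_{k+1}=m_k-\sum_i\tilde v_{k,i},\label{eq:mean}\\
\|\bs z_{k+1}-ec\|_H^2=\|\bs z_k-ec\|_H^2-Q_k-2\sum_i\langle\tilde v_{k,i},x_{k,i}-c\rangle.\label{eq:fejer}
\end{gather}
For convex sets and $c\in C$, each inner product in \eqref{eq:fejer} is nonnegative. Here they may have either sign, and our task is to show that their sum along the orbit is almost nonnegative.

\begin{lemma}\label{l:size}
There exist $\beta,\sigma_0>0$ and a ball $\Sigma=\Ball(\bar x;2\varrho)$, with $0<\varrho\leq\frac14$, such that $s_k\leq\beta\Delta_k$, and such that $Q_k\geq\sigma_0s_k^2$ whenever $x_{k,1},\ldots,x_{k,r}\in\Sigma$.
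\end{lemma}
\begin{proof}
For $x\in C$ we have $\bs y_k-\one x=B(\bs z_k-ex)+L(\bs x_k-\one x)$ and $\|x_{k,i}-x\|\leq2\|y_{k,i}-x\|$. Induction on $i$ gives the first bound.

If $Q(z,x)=0$, then by (F2) the vector $z-x_1e$ is fixed by $T$ and is mapped to $v$ by $B$. It vanishes if $1$ is not an eigenvalue of $T$, and also, by (F3), if $v=0$. A positive semidefinite form dominates a multiple of the squared norm of any linear map vanishing on its kernel. Hence $s_k^2=O(Q_k)$ in the first case of \eqref{eq:hyp}, and $s_k^2=O(Q_k+\|\bs v_k\|^2)$ always.

In the second case, a compactness argument gives $\sum_i\|\tilde v_{k,i}\|=O(\|\sum_i\tilde v_{k,i}\|)$ when the shadows are close to $\bar x$. By \eqref{eq:mean} and (F2), the right-hand side is $O(Q_k^{1/2})$.
\end{proof}

Apply Fact~\ref{f:strat} to this ball. A projection onto $C_i$ that lies in $\Sigma$ also minimizes the distance over its own stratum, so
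\begin{equation}\label{eq:perp}
\tilde v_{k,i}\perp\Tan_{x_{k,i}}\qquad\text{whenever }x_{k,i}\in\Sigma.
\end{equation}
In what follows, $\lesssim$ denotes an inequality up to a factor depending only on the scheme, the sets and the stratification.

\subsection{Tangent vectors that imitate a dilation}

Let $\psi(a):=a\log(1/\|a\|)$ for $a\in\Hi$, with $\psi(0):=0$. Set $\Lambda(p):=1$ on $\Sigma^0$, and $\Lambda(p):=1+\log(1/d_{\Sigma^{j-1}}(p))$ on $\Sigma^j\setminus\Sigma^{j-1}$ for $j\geq1$.

\begin{lemma}\label{l:log}
For every $N$ there is a constant $K'_N$ such that, for all $p_0,\ldots,p_N\in\Sigma$, there exist $\zeta_a\in\Tan_{p_a}$ with $\zeta_0=0$ and
\begin{equation}\label{eq:log}
\|\zeta_a-\zeta_b-\psi(p_a-p_b)\|\leq K'_N\Lambda(p_0)\|p_a-p_b\|,\qquad\forall a,b\in\{0,\ldots,N\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose finitely many nonzero polynomials whose signs determine membership in each stratum. Apply Fact~\ref{f:res} on $\Hi^{N+1}$ to these polynomials evaluated at each $p_a$, together with the coordinates of $p_a-p_b$ for $a\neq b$. The compact set $\pi^{-1}(\Sigma^{N+1})$ is covered by finitely many compact subsets of the corresponding charts.

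Write $(p_0,\ldots,p_N)=\pi(w)$ with $w$ in one of these subsets. For $\tau$ near $0$ put $w_l(\tau):=w_l|w_l|^{-\tau}$, with $w_l(\tau):=0$ if $w_l=0$, and let $(p_a(\tau))_a:=\pi(w(\tau))$. None of the polynomials changes sign along this curve. So $p_a(\tau)$ stays in its stratum, and $\zeta_a:=\dot p_a(0)\in\Tan_{p_a}$.

The derivatives $\dot w_l(0)=w_l\log(1/|w_l|)$ are bounded. Since each of our polynomials $f$ is a monomial times a nonvanishing function, its derivative along the curve is
$$\dot f=f\log(1/|f|)+O(|f|),$$
uniformly in $w$. Apply this to each coordinate $f$ of $p_a-p_b$, noting that $|f|\log(\|p_a-p_b\|/|f|)\leq\|p_a-p_b\|$. We obtain \eqref{eq:log} with $1$ in place of $\Lambda(p_0)$. If $p_0\in\Sigma^0$, then $\Tan_{p_0}=\{0\}$ and the lemma is proved.

Now let $p_0\in\Sigma^j\setminus\Sigma^{j-1}$, and assume the lemma for all $N$ when the first point lies in $\Sigma^{j-1}$. Put $\ell:=d_{\Sigma^{j-1}}(p_0)$. Let $l\leq j-1$ be the least index with $d_{\Sigma^l}(p_0)\leq2^{j-1-l}\ell$, and take $p'\in P_{\Sigma^l}(p_0)$. By minimality $d_{\Sigma^{l-1}}(p')\geq\ell$. Hence $\Lambda(p')\leq\Lambda(p_0)$ and $\ell\leq\|p_0-p'\|\leq2^n\ell$.

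The induction hypothesis for $(p',p_0,\ldots,p_N)$ provides tangent vectors satisfying \eqref{eq:log} and $\|\zeta_0\|=O(\Lambda(p_0)\ell)$. By Fact~\ref{f:strat}(ii) there is a tangent field $Y$ with $Y(p_0)=\zeta_0$ and Lipschitz constant $O(\Lambda(p_0))$. The vectors $\zeta_a-Y(p_a)$ have the required properties.
\end{proof}

\subsection{A decomposition of the orbit by scales}

Fix $c\in\Sigma$, $R>0$ and a piece $\bs z_0,\ldots,\bs z_N$ of an orbit, with $N\geq1$, such that
\begin{equation}\label{eq:piece}
\Ball(c;2R)\subseteq\Sigma,\qquad\|m_k-c\|\leq R\quad(k\leq N),\qquad0<s_k\leq R\quad(k<N).
\end{equation}
For an interval of integers $I=\{a,\ldots,b-1\}$ put $m_I:=m_a$ and $D(I):=\operatorname{diam}\{m_a,\ldots,m_b\}$. We construct a tree whose nodes are intervals $I$ with a scale $\rho_I$, such that
$$D(I)\leq3\rho_I\qquad\text{and}\qquad s_k\leq\rho_I\quad(k\in I).$$
The root is $I_0=\{0,\ldots,N-1\}$, with scale $R$. The \emph{leaves} of a node $I$ are the $k\in I$ with $s_k>\rho_I/2$. Deleting them splits $I$ into maximal intervals, called \emph{runs}. A run with $D\leq\rho_I/2$ becomes a child of $I$. Any other run is divided into the largest possible number of intervals with $D>\rho_I/2$, and these become children of $I$. Each child $J$ gets the scale $\rho_J:=\rho_I/2$. It satisfies $D(J)\leq3\rho_J$: otherwise we could cut it at the first time its diameter exceeds $\rho_J$, and both parts would have $D>\rho_J$.

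The tree is finite, and each $k$ is a leaf of exactly one node. The shadows $x_{k,i}$ with $k\in I$ lie within $4\rho_I$ of $m_I$ and within $5\rho_I$ of each other. Write $J\preceq I$ if $J$ is $I$ or a descendant of $I$, and call $I$ \emph{full} if $D(I)>\rho_I$. Define
$$E(I):=\sum_{k\in I}s_k^2,\qquad F(I):=\sum_{J\preceq I,\ J\text{ full}}\rho_J^2,\qquad W(I):=E(I)+\sum_{J\preceq I}\rho_J^2,$$
and $E:=E(I_0)$. A node with $l$ leaves has at most $l+1$ children that are not full. Hence the proper descendants of $I$ that are not full contribute at most $\frac14\sum_{J\preceq I}\rho_J^2+E(I)$ to $W(I)$. It follows that
\begin{equation}\label{eq:W}
W(I)\leq3\big(F(I)+E(I)\big)\quad\text{if $I$ is full},\qquad W(I_0)\leq3\big(F(I_0)+E+R^2\big).
\end{equation}

\begin{lemma}\label{l:sum}
Let vectors $Y_{k,i}\in\Hi$ be given for $k\in I$ and $i=1,\ldots,r$. Suppose that $\|Y_{k,i}-Y_{k',i'}\|\leq\Gamma\rho_J$ whenever $k,k'\in J\preceq I$, and let $Y_I$ be any one of these vectors. Then, for every interval $\{l,\ldots,l'-1\}\subseteq I$,
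$$\Big|\sum_{k=l}^{l'-1}\sum_i\langle Y_{k,i},\tilde v_{k,i}\rangle-\langle Y_I,m_l-m_{l'}\rangle\Big|\leq6\,\Gamma\,W(I).$$
\end{lemma}
\begin{proof}
For each proper descendant $J$ of $I$, let $Y_J$ be one of the $Y_{k,i}$ with $k\in J$. Write $Y_{k,i}-Y_I$ as a telescoping sum along the nodes containing $k$. The difference between $Y_J$ and the vector of its parent has norm at most $2\Gamma\rho_J$. By \eqref{eq:mean}, it is paired with a sum of vectors $\tilde v_{k,i}$ of norm at most $D(J)\leq3\rho_J$. The last difference, taken in the node of which $k$ is a leaf, has norm at most $2\Gamma s_k$, and so contributes at most $2\Gamma s_k^2$ for each $k$.
\end{proof}

\begin{lemma}\label{l:pack}
We have $W(I_0)\lesssim E+R^2$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be small in terms of the constant $K$ of Fact~\ref{f:strat}, and choose an integer $G$ with $2^{-G}(3+1/\varepsilon)\leq\varepsilon$. For $j=0,\ldots,n+1$ let
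$$\mathcal N_j:=\{I:\rho_I\leq\varepsilon\,d_{\Sigma^{j-1}}(m_I)\},\qquad F_j:=\sum_{I\in\mathcal N_j,\ I\text{ full}}\rho_I^2.$$
Then $F_0=F(I_0)$ and $F_{n+1}=0$. In view of \eqref{eq:W}, it suffices to prove that $F_j\lesssim F_{j+1}+E$ for $j\leq n$.

Fix $j$ and put $\ell_I:=d_{\Sigma^{j-1}}(m_I)$. If $J\preceq I\in\mathcal N_j$, then $\ell_J\geq\ell_I/2$. So $\mathcal N_j$ contains the descendants of its members, and
\begin{equation}\label{eq:geom}
\sum_{I\in\mathcal N_j,\ I\ni k}\frac{\rho_I}{\ell_I}\leq4\varepsilon,\qquad\forall k.
\end{equation}
We divide the full nodes $I\in\mathcal N_j$ into three classes.

\emph{Class 1: $s_k>2^{-G}\rho_I$ for some $k\in I$.} Summing a geometric series for each $k$, these nodes contribute at most $2\cdot4^GE$ to $F_j$.

A full node without leaves has only full children. So if $I$ is not in Class~1, its descendants of scale $2^{-G}\rho_I$ are full and partition $I$.

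\emph{Class 2: $I$ is not in Class~1, and one of these descendants is in $\mathcal N_{j+1}$.} These nodes contribute at most $4^GF_{j+1}$.

\emph{Class 3: the remaining nodes.} Let $I=\{a,\ldots,b-1\}$ be one of them, and write $\rho:=\rho_I$. By the choice of $G$, the points $m_a,\ldots,m_b$ lie within $\varepsilon\rho$ of $\Sigma^j$, and consecutive ones are at most $\varepsilon\rho$ apart. Take $p\in P_{\Sigma^j}(m_I)$ and $\Ball:=\Ball(p;5\rho)$. This ball contains those points, their projections onto $\Sigma^j$ and the shadows $x_{k,i}$ with $k\in I$. It misses $\Sigma^{j-1}$, and $d_{\Sigma^{j-1}}(p)\geq\ell_I/2$.

By Fact~\ref{f:strat}(ii), each unit vector $f\in\Tan_p$ extends to a tangent field $Y^f$ with Lipschitz constant at most $2K/\ell_I$. Thus $\|Y^f-f\|\leq10K\varepsilon$ on $\Ball\cap\Sigma$. For $x\in\Sigma^j\cap\Ball$ the spaces $\Tan_x$ and $\Tan_p$ have the same dimension, so the projector $P^\perp$ onto $\Tan_p^\perp$ has norm at most $10K\varepsilon$ on $\Tan_x$. By Fact~\ref{f:strat}(iii), $P^\perp(\Sigma^j\cap\Ball)$ is then a union of at most $K$ sets of diameter at most $50K^2\varepsilon\rho$. The points $P^\perp m_a,\ldots,P^\perp m_b$ move through the $\varepsilon\rho$-neighborhoods of these sets with steps of length at most $\varepsilon\rho$. Their diameter is therefore at most $K(50K^2+3)\varepsilon\rho\leq\rho/2$.

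Since $I$ is full, there are $a\leq l<l'\leq b$ and a unit vector $f\in\Tan_p$ with $\langle f,m_l-m_{l'}\rangle\geq\rho/2$. In particular, this class is empty for $j=0$. Apply Lemma~\ref{l:sum} to $Y_{k,i}:=Y^f(x_{k,i})$, with $\Gamma=10K/\ell_I$. The double sum vanishes by \eqref{eq:perp}, so
$$\frac\rho4\leq\frac\rho2-30K\varepsilon\rho\leq\frac{60K}{\ell_I}W(I).$$
By \eqref{eq:W}, this gives $\rho_I^2\leq720K(\rho_I/\ell_I)(F(I)+E(I))$. Summing over the class and using \eqref{eq:geom}, its contribution is at most $2880K\varepsilon(F_j+E)\leq\frac12(F_j+E)$.

Adding the three contributions gives $F_j\lesssim F_{j+1}+E$.
\end{proof}

\subsection{Approximate Fej\'er monotonicity and convergence}

\begin{lemma}\label{l:approx}
There is a constant $K''$ such that \eqref{eq:piece} implies
$$\|\bs z_N-ec\|_H^2+\sigma_0E\leq\|\bs z_0-ec\|_H^2+\frac{K''\Lambda(c)}{\log(1/R)}\,(E+R^2).$$
\end{lemma}
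\begin{proof}
Consider the finite set of pairs $\iota=(k,i)$ with $k<N$, together with one more element $*$. A pair $(k,i)$ belongs to the nodes that contain $k$, and $*$ belongs only to the root. Define the distance between two distinct elements as the least scale of a node to which both belong. This is an ultrametric. Put $p_\iota:=x_{k,i}$, $p_*:=c$, $\Psi_*:=0$ and
$$\Psi_\iota:=\log(1/R)\,(p_\iota-c)+\log2\sum_{I\ni k,\ I\neq I_0}(p_\iota-m_I),$$
where the sum runs over nodes. Let $\iota,\iota'$ be two elements at distance $\rho$, so that $\|p_\iota-p_{\iota'}\|\leq5\rho$. The nodes they share contribute exactly $\log(1/\rho)(p_\iota-p_{\iota'})$ to $\Psi_\iota-\Psi_{\iota'}$, and the others contribute $O(\rho)$. Since $s|\log(\rho/s)|=O(\rho)$ for $0<s\leq5\rho$, we get
$$\|\Psi_\iota-\Psi_{\iota'}-\psi(p_\iota-p_{\iota'})\|\lesssim\rho.$$

Assign the affine subspace $\Tan_{p_\iota}-\Psi_\iota$ to each pair $\iota$, and $\{0\}$ to $*$. On any $2^n$ elements, Lemma~\ref{l:log} with $p_0=c$ provides the selection $\zeta_\iota-\Psi_\iota$, whose Lipschitz constant is $\lesssim\Lambda(c)$. By Fact~\ref{f:FS} there is a selection $Y$ on the whole set with Lipschitz constant $\lesssim\Lambda(c)$. By \eqref{eq:perp},
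\begin{equation}\label{eq:zero}
\sum_{\iota\neq*}\langle\Psi_\iota+Y_\iota,\tilde v_\iota\rangle=0.
\end{equation}
As $Y_*=0$, we have $\|Y_\iota\|\lesssim\Lambda(c)R$. Lemma~\ref{l:sum} then gives $|\sum_\iota\langle Y_\iota,\tilde v_\iota\rangle|\lesssim\Lambda(c)W(I_0)$. Next, for a node $I$ starting at time $a$, summing \eqref{eq:fejer} over $I$ with center $m_I$ yields
$$2\sum_{k\in I}\sum_i\langle\tilde v_{k,i},x_{k,i}-m_I\rangle\leq\|\bs z_a-em_a\|_H^2\leq\rho_I^2.$$
Inserting both bounds in \eqref{eq:zero} and using Lemma~\ref{l:pack}, we obtain
$$-\log(1/R)\sum_{k<N}\sum_i\langle\tilde v_{k,i},x_{k,i}-c\rangle\lesssim\Lambda(c)W(I_0)\lesssim\Lambda(c)(E+R^2).$$
It remains to sum \eqref{eq:fejer} over $k<N$ and to apply Lemma~\ref{l:size}.
\end{proof}

\begin{theorem}\label{th:conv}
Consider a scheme of Fej\'er type, closed semi-algebraic sets $C_1,\ldots,C_r$ and $\bar x\in C$, and suppose that \eqref{eq:hyp} holds. Then there exist $K_1,\theta>0$ such that, for every orbit with $\bs z_0$ sufficiently close to $e\bar x$, there is $x^*\in C$ with
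$$\|\bs z_k-ex^*\|_H+\max_i\|x_{k,i}-x^*\|\leq K_1k^{-\theta},\qquad\forall k\geq1.$$
\end{theorem}
\begin{proof}
We first find $\theta_0>0$ such that, if $\|m_0-\bar x\|\leq\varrho$ and $\Delta_0$ is small enough, then
\begin{equation}\label{eq:stab}
\sup_k\|\bs z_k-\bs z_0\|_H^2+\sum_{k\geq0}s_k^2\lesssim\Delta_0^{2\theta_0}.
\end{equation}
If some $s_k$ vanishes, then $\bs z_k\in eC$ and the orbit is constant from then on. So we may assume $\Delta_0>0$ and consider only the steps with $s_k>0$.

Let $G\geq2$ be large and put $\delta_j:=\Delta_0^{G^{j-n}}$ for $j=0,\ldots,n$. Let $j$ be the least index with $d_{\Sigma^j}(m_0)\leq\delta_j$. Take $c\in P_{\Sigma^j}(m_0)$ and $R:=(4\beta+2)\delta_j$. If $j\geq1$, then $d_{\Sigma^{j-1}}(c)\geq\delta_{j-1}-\delta_j\geq\frac12\delta_j^{1/G}$. In all cases $\Lambda(c)\leq2+G^{-1}\log(1/\delta_j)$. Choosing first $G$ large and then $\Delta_0$ small, we ensure that $\Ball(c;2R)\subseteq\Sigma$ and
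$$\frac{K''\Lambda(c)}{\log(1/R)}\leq\min\Big\{\frac{\sigma_0}2,\frac1{(4\beta+2)^2}\Big\}.$$

We have $\|\bs z_0-ec\|_H^2\leq2\delta_j^2$ and $d_C(c)\leq2\delta_j$. Suppose that $\|\bs z_k-ec\|_H\leq2\delta_j$ for all $k<N$. Then $s_k\leq4\beta\delta_j$ for these $k$ by Lemma~\ref{l:size}, so \eqref{eq:piece} holds. Lemma~\ref{l:approx} gives
$$\|\bs z_N-ec\|_H^2+\frac{\sigma_0}2\sum_{k<N}s_k^2\leq3\delta_j^2.$$
By induction this holds for all $N$, which proves \eqref{eq:stab} with $\theta_0=G^{-n}$.

If $\bs z_0$ is close enough to $e\bar x$, then by \eqref{eq:stab} the whole orbit stays so close to $e\bar x$ that \eqref{eq:stab} also applies to each of its tails. Given $k\geq1$, there is $l<k$ with $s_l\lesssim k^{-1/2}$. Since $d_{C_i}(m_l)\leq s_l$ for all $i$, Fact~\ref{f:strat}(iv) gives $\Delta_l\leq s_l+d_C(m_l)\lesssim k^{-\varpi/2}$. Hence $\{\bs z_l,\bs z_{l+1},\ldots\}$ has diameter $\lesssim k^{-\theta}$, with $\theta:=\varpi\theta_0/2$. So the orbit converges at this rate, and its limit is $ex^*$ for some $x^*\in C$. Finally, $\|x_{k,i}-x^*\|\leq s_k+\|m_k-x^*\|\leq(\beta+1)\|\bs z_k-ex^*\|_H$.
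\end{proof}

\section{Application to projection algorithms}\label{sec:applic}

The two preceding sections combine into our second main result.

\begin{theorem}[Exact criterion]\label{th:criterion}
For a frugal scheme of Fej\'er type, with any lifting, the following are equivalent.
\begin{enumerate}
\item It is locally convergent at every common point of any $r$ closed semi-algebraic sets, in every Euclidean space.
\item It is locally convergent at every common point of any $r$ smooth algebraic submanifolds of $\Rr^5$.
\item $1$ is not an eigenvalue of $T$.
\end{enumerate}
In that case the convergence takes place at a polynomial rate.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). If (iii) fails, then so does (ii), by Lemma~\ref{l:int}(ii) and Theorem~\ref{th:fail}. Theorem~\ref{th:conv} shows that (iii) implies (i) and gives the rate.
\end{proof}

We apply the criterion to the parallel generalized DR algorithm with reduced lifting of \cite{C23}. Its iteration is
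\begin{equation}\label{eq:gDR}
\begin{aligned}
&p\in P_{C_r}\Big(\frac1{r-1}\sum_{i=1}^{r-1}z_i\Big),\qquad y_i=(1-\lambda)z_i+\lambda p,\qquad x_i\in P_{C_i}(y_i),\\
&z_i^+=(1-\alpha)z_i+\alpha\big((1-\mu)y_i+\mu x_i\big),\qquad i=1,\ldots,r-1.
\end{aligned}
\end{equation}
For $r=2$ this is the algorithm of \cite{DP18}, and $\lambda=\mu=2$, $\alpha=\frac12$ gives the classical DR.

\begin{corollary}\label{c:gDR}
Let $\lambda,\mu\in{]0,2]}$ and $\alpha\in{]0,1[}$. Algorithm \eqref{eq:gDR} is locally convergent on all closed semi-algebraic sets if and only if $\min\{\lambda,\mu\}<2$. If $\lambda=\mu=2$, it fails on the sets \eqref{eq:sets} for every $j$ and all small $\delta$, but it is locally convergent on closed semi-algebraic sets at each point of strong regularity.
\end{corollary}
\begin{proof}
With $C_r$ listed first, \eqref{eq:gDR} is a frugal scheme with
$$T=\big(1-\alpha+\alpha(1-\lambda)(1-\mu)\big)I.$$
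Thus $1$ is an eigenvalue exactly when $\lambda=\mu=2$. In that case $B$ is injective and has no zero row. So (F3) always holds, and (F1) holds with $e=\one$.

Take the standard inner product, $\gamma_i=\alpha\mu$ for $i<r$ and $\gamma_r=\alpha\lambda(r-1)$. With $a:=z-p\one$ and $v:=y-x$ in $\Rr^{r-1}$, we have $z^+-z=-\alpha(\lambda a+\mu v)$, $x-p\one=(1-\lambda)a-v$ and
$$Q=\alpha\lambda(2-\lambda)\|a\|^2+\alpha\mu(2-\mu)\|v\|^2+\alpha(1-\alpha)\|\lambda a+\mu v\|^2.$$
If $\min\{\lambda,\mu\}<2$, this form is positive definite in $(a,v)$. Otherwise both $z^+-z$ and $x-p\one$ are multiples of $a+v$. Either way (F2) holds. The claims now follow from Theorems~\ref{th:criterion}, \ref{th:fail} and~\ref{th:conv} and Lemma~\ref{l:int}(ii).
\end{proof}

\begin{remark}
The same computation covers $\alpha=1$ when $\lambda,\mu<2$, and hence the reduced averaged projections method of \cite{C23}. The three sets of the signal compression problem in \cite{C23,LLM09} are semi-algebraic. So that method converges locally on this problem for each choice of $C_r$, whether or not the intersection is linearly regular.
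\end{remark}

Any scheme of Fej\'er type can be made to satisfy the criterion by under-relaxing its projectors. For two sets, this kind of damping of DR appears in \cite{LP,Luke}.

\begin{corollary}\label{c:damp}
In a scheme of Fej\'er type, replace each $P_{C_i}$ by $(1-\tau)\operatorname{Id}+\tau P_{C_i}$, for any $\tau\in{]0,1[}$. The resulting algorithm is locally convergent, at a polynomial rate, on all closed semi-algebraic sets.
\end{corollary}
\begin{proof}
Let $p_i$ be the projection of $y_i$ and $u_i:=y_i-p_i$, so that $x_i=p_i+(1-\tau)u_i$ and $v_i=\tau u_i$. In the variables $(z,p)$ the new algorithm is a frugal scheme satisfying (F1) with the same $e$. With the weights $\tau\gamma_i$, its quadratic form is
$$\widehat Q(z,p)=Q(z,x)+2\tau(1-\tau)\sum_i\gamma_iu_i^2,$$
so (F2) holds. If $p=0$ and $z^+=z$, then $\widehat Q=0$. This gives $u=0$ and $x=y=0$, and so $z=0$ by (F3) for the original scheme. Hence the new scheme satisfies (F3) and Theorem~\ref{th:criterion}(iii).
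\end{proof}

\begin{remark}
As observed in \cite{Tam}, the splittings of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT} have a common form: $d=r-1$, $T=I$ and $U=-\alpha B^\top$ with $\alpha\in{]0,1[}$, where
$$\ker B^\top=\Rr\one,\qquad\one^\top(I-L)\one=0,\qquad2I-L-L^\top\succeq BB^\top.$$
The first two conditions give (F1) and (F3). With the standard inner product and $\gamma_i=\alpha$, the third gives $Q\geq\alpha(1-\alpha)\|B^\top x\|^2$, which implies (F2). Both methods therefore fail on \eqref{eq:sets}. On closed semi-algebraic sets, both converge locally under strong regularity alone, and their damped versions need no regularity at all.
\end{remark}

\section{Conclusions}\label{sec:conc}

A frugal resolvent splitting has to retain a multiplier in order to solve monotone inclusions. We showed that this same feature prevents it from converging locally on all smooth algebraic feasibility problems, regardless of its lifting. Among schemes of Fej\'er type it is the only obstruction, even for arbitrary closed semi-algebraic sets, and any damping of the projectors removes it. In particular, the condition $\min\{\lambda,\mu\}<2$ in \cite{C23,DP18} marks a real change in the behavior of the generalized DR algorithm.

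We do not know the least dimension in which the failure can occur. The exponent in Theorem~\ref{th:conv} depends on a stratification and is not explicit. Finally, the sets \eqref{eq:sets} are not linearly regular at the origin, so our results do not decide whether linear regularity alone suffices for undamped splittings on semi-algebraic sets.

\end{document}
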